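\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\Ru}{R_{\mathrm{u}}}
\newcommand{\Rp}{R_{\mathrm{pf}}}
\newcommand{\Rs}{R_{\mathrm{scc}}}
\newcommand{\Rb}{R_{\mathrm{b}}}

\begin{document}

\title{Memory Sharing Between Two-Group Placements Is Within a Sharp Factor $e/(e-1)$ of Optimal Uncoded Placement for Nonuniform Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded caching with uncoded placement when $K$ caches draw their requests independently from a common, arbitrary popularity distribution. A two-group placement stores the most popular files identically and leaves the others uncached. Saberali, Lampe and Blake stated that memory sharing between such placements is optimal for structured clique cover (SCC) delivery. We show that this statement fails in general, and we replace it by a sharp guarantee that holds against every delivery code. As our main result, we prove that memory sharing between two-group placements, with redundant messages removed, is within a factor $e/(e-1)<1.582$ of the smallest expected rate of any scheme with uncoded placement. This holds for all numbers of caches and files, all distributions and all cache sizes, and no smaller universal constant is possible. When both sides use SCC delivery, the worst-case factor is exactly $1/(1-(1-1/K)^K)$ for each $K\ge2$. We also show that memory sharing is exactly optimal, over all delivery codes, among popularity-first placements, whereas the unrestricted optimum for SCC delivery can need arbitrarily many groups of files.
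\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Background}
Storage near the users lets a network move part of its traffic away from the busy hours. In coded caching \cite{MN14}, several caches are filled before any request is known. A server then answers all requests over one broadcast link, and it uses the cached content as side information so that a single transmission helps several caches. The length of the broadcast, measured in files, is the delivery rate.

The usual delivery rule \cite{MN15} sends one XOR for each subset of caches. Following \cite{SLB}, we call it Structured Clique Cover (SCC) delivery. Some of these messages are redundant when requests repeat. Yu, Maddah-Ali and Avestimehr \cite{YMA} removed them and obtained the optimal expected rate under uncoded placement for equally popular files. When popularities differ, one must also decide how to divide the storage among the files, and the optimal rate is not known in general.

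\subsection{Related Work}\label{sec:related}
Three lines of work address nonuniform demands. The first splits the library into groups of similar popularity and serves the groups separately \cite{NM,JTLC,ZLW}. Zhang, Lin and Wang \cite{ZLW} showed that a scheme of this kind is order-optimal for every distribution. Their benchmark includes coded placement, but the proven gap is large.

The second line fixes the delivery rule and optimizes the placement \cite{JCLC,DY,SLB,DD1}. For SCC delivery, \cite[Theorem~2]{JCLC} states that the optimum is \emph{popularity-first}: each cached subfile of a file is at least as long as the corresponding subfile of a less popular file. Saberali, Lampe and Blake \cite[Theorems~1 and~2]{SLB} state that an optimum is obtained by memory sharing between two-group placements, and so has at most three groups. Deng and Dong \cite{DD1} derive the three-group structure from the popularity-first property.\footnote{Theorem numbers for \cite{SLB,JCLC,DD2,SQG} refer to the arXiv versions.}

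The third line allows arbitrary delivery. Sahraei, Quinton and Gastpar \cite{SQG} extended the index coding converse of \cite{WTP,YMA} to nonuniform demands and matched it for two files, using placements that replicate different files in different numbers of caches. Deng and Dong \cite{DD2} specialized this converse to popularity-first placements. They matched it for two caches and for distinct requests, and left a gap for repeated requests. They also state that the popularity-first restriction costs nothing for two caches \cite[Theorem~1]{DD2}. For more caches they examine its cost numerically.

\subsection{Our Contributions}
The main theorem of \cite{SLB} does not hold as stated. Example~\ref{ex}, with two caches and three files, contradicts it, and also contradicts \cite[Theorem~2]{JCLC} and \cite[Theorem~1]{DD2}. We determine what is true in its place, and we remove the restriction to SCC delivery. Let
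\[
\kappa_K=\frac{1}{1-(1-1/K)^K},\qquad \kappa=\frac{e}{e-1}=1.5819\ldots,
\]
so that $\kappa_K$ increases to $\kappa$. For uncoded placement and independent, identically distributed requests, we prove the following.
\begin{itemize}
\item Memory sharing between two-group placements, each delivered as in \cite{YMA}, is within a factor $\kappa$ of the best placement with the best delivery code. The constant cannot be lowered if it is to hold for all $K$ (Theorem~\ref{th:main}).
\item For the problem posed in \cite{SLB}, where delivery is by SCC, the worst-case loss of memory sharing is exactly $\kappa_K$ for each $K\ge2$ (Theorem~\ref{th:main}).
\item Among popularity-first placements, memory sharing is exactly optimal over all delivery codes (Proposition~\ref{pr:pf}). This closes the gap in \cite{DD2} for repeated requests.
\item No fixed number of groups suffices for the unrestricted SCC optimum (Theorem~\ref{th:groups}).
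\end{itemize}
In particular, the optimal rate under uncoded placement is determined within a factor $1.582$ by $KN+1$ explicit points, where $N$ is the number of files. To our knowledge, the only earlier guarantees valid for all parameters are those inherited from the first line of work above. We make no claim about coded placement.

We use the Lagrangian framework of \cite{SLB} and the converse of \cite{SQG,DD2}. The main new step is to evaluate that converse for all placements at once. We attach a price to each file, replace the requests by a Poisson process whose intensities are these prices, and reduce the comparison to a one-dimensional inequality.

Section~\ref{sec:setup} gives the model. Section~\ref{sec:form} formulates the optimization problems and their dual. Section~\ref{sec:jrsm} bounds the Lagrangian, and Section~\ref{sec:rmsc} derives the main results from this bound. Section~\ref{sec:con} concludes. Longer proofs are in the appendices.

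\section{Problem Setup and Formulation of Storage and Expected Rate}\label{sec:setup}
\subsection{Problem Setup}
A server holds $N$ independent files of $F$ uniform bits. It is connected by an error-free broadcast link to $K\ge2$ caches. Placement is uncoded: each cache stores at most $MF$ of the library's bits, where $0\le M\le N$.

\begin{notation}
We write $[n]=\{1,\ldots,n\}$, $[0]=\emptyset$ and $x^+=\max\{x,0\}$. For a vector $u$ and a set $A$, we write $u(A)=\sum_{n\in A}u_n$.
\end{notation}

The entries of the demand vector $\dd=(d_1,\ldots,d_K)$ are independent with distribution $p_1\ge\cdots\ge p_N>0$. This is the reverse of the indexing in \cite{SLB}. Let $\D$ be the set of requested files and let
\[
q_n=\Pr(n\in\D)=1-(1-p_n)^K .
\]
A bit has \emph{level} $s$ if it is stored in exactly $s$ caches. Let $y^n_s$ be the fraction of file $n$ at level $s$. The vector $\y$ belongs to
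\[
\mathcal{Y}=\Big\{\y\ge0:\ \sum_{s=0}^K y^n_s=1\text{ for all }n\Big\},
\qquad\text{and}\qquad
m(\y):=\sum_{n=1}^N\sum_{s=0}^K\frac{s}{K}\,y^n_s\le M .
\]
Conversely, every $\y\in\mathcal Y$ with $m(\y)\le M$ is approached, as $F\to\infty$, by \emph{symmetric} placements, which divide each level equally among the subsets of caches of that size.

\subsection{Delivery Algorithms}
A \emph{delivery code} specifies, for each $\dd$, a function of the library with $R(\dd)F$ output bits. From these bits, its own content and $\dd$, cache $k$ must recover file $d_k$ without error. The function need not be linear.

SCC delivery is the following code. Let $X^n_{\mathcal S}$ be the bits of file $n$ stored in exactly the caches of $\mathcal S$. For every nonempty $\mathcal S\subset[K]$, the server pads the subfiles $X^{d_k}_{\mathcal S\setminus k}$, $k\in\mathcal S$, with zeros and sends their XOR.

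For $0\le s\le K$ and integers $i\ge0$, define
\[
\ell_s=\frac{K-s}{s+1},\qquad c_s(i)=\binom{(K-i)^+}{s}\Big/\binom{K}{s}.
\]
For $i\le K$, $c_s(i)$ is the probability that $i$ randomly chosen distinct caches all miss a given bit of level $s$. Note that $c_0\equiv1$ and
\begin{equation}\label{eq:sum}
\sum_{i=1}^k c_s(i)=\ell_s\big(1-c_{s+1}(k)\big),\qquad 0\le k\le K,\quad s<K .
\end{equation}
We use the following result of \cite{YMA}. If the caches request $k$ distinct files, each placed symmetrically and entirely at level $s$, then the rate $\sum_{i=1}^kc_s(i)$ is achievable.

\subsection{Formulation of Expected Delivery Rate}
\subsubsection*{SCC Delivery}
The expected SCC rate is convex in the subfile sizes and invariant under permutations of the caches, so symmetric placements suffice. For these it equals \cite{SLB}
\begin{equation}\label{eq:r}
r(\y)=\sum_{s=0}^{K-1}\ell_s\,\E\max_{k\le s+1}y_s^{d_k}.
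\end{equation}

\subsubsection*{Arbitrary Delivery}
Let $h_n(i)=\sum_s y^n_sc_s(i)$, which is nonnegative and nonincreasing in $i$. For a finite multiset $S$ of files, define
\[
G_{\y}(S)=\max_{(n_1,\ldots,n_{|S|})}\ \sum_{i=1}^{|S|}h_{n_i}(i),
\]
where the maximum is over all orderings of $S$. The next lemma is the converse of \cite[Section~VII]{SQG}, in the form of \cite[Lemma~1]{DD2}. We include its short proof.

\begin{lemma}\label{lem:conv}
Every uncoded placement with parameters $\y$, symmetric or not, and every delivery code satisfy $\E R(\dd)\ge\E G_{\y}(\D)$.
\end{lemma}
\begin{IEEEproof}
For each value of $\D$, fix a maximizing order $n_1,n_2,\ldots$, and choose $k_i$ uniformly among the caches that request $n_i$. Let $B_i$ be the bits of file $n_i$ stored in none of $k_1,\ldots,k_i$. Give a decoder the broadcast and all bits outside $\bigcup_iB_i$. Once it has recovered $B_1,\ldots,B_{i-1}$, it knows the content of cache $k_i$ and can recover $B_i$. Hence $R(\dd)F\ge\sum_i|B_i|$. Given $\D$, the tuple $(k_1,k_2,\ldots)$ is uniform over tuples of distinct caches, by symmetry of the requests. The conditional mean of $|B_i|$ is therefore $h_{n_i}(i)F$.
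\end{IEEEproof}

\section{Formulation of RMSC and Characterization of Its Dual Problem}\label{sec:form}
\subsection{Formulation of RMSC}
The problem of Rate Minimization with Storage Constraint (RMSC) in \cite{SLB} is
\begin{equation}\label{eq:rmsc}
\Rs(M)=\min\{r(\y):\ \y\in\mathcal Y,\ m(\y)\le M\}.
\end{equation}
Its counterpart for arbitrary delivery is $\Ru(M)$, the infimum of $\E R(\dd)$ over all $F$, all uncoded placements and all delivery codes.

\begin{definition}
A vector $\y\in\mathcal Y$ is \emph{popularity-first} if $y^1_s\ge\cdots\ge y^N_s$ for every $s\ge1$. For $0\le n\le N$ and $s\in[K]$, the \emph{two-group placement} $(n,s)$ puts files $1,\ldots,n$ symmetrically at level $s$ and all other files at level $0$.
\end{definition}

Let $\Rb(M)$ and $\Rp(M)$ be the values of $\Rs(M)$ and $\Ru(M)$, respectively, when $\y$ is required to be popularity-first. Then $\Ru\le\Rs\le\Rb$ and $\Ru\le\Rp\le\Rb$.

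The placement $(n,s)$ uses storage $ns/K$. With $\phi_s(P)=\ell_s(1-(1-P)^{s+1})$, we associate two rates with it:
\[
r(n,s)=\phi_s(p([n]))+\sum_{j>n}Kp_j,\qquad
\rho(n,s)=\E\sum_{i=1}^{|\D\cap[n]|}c_s(i)+\sum_{j>n}q_j .
\]
The \emph{envelope} of a finite set of storage--rate pairs at $M$ is the least rate of a convex combination whose storage is at most $M$. It is the rate of the best memory sharing.

\begin{proposition}\label{pr:pf}
$\Rb$ is the envelope of the points $(ns/K,r(n,s))$, and $\Rp$ is the envelope of the points $(ns/K,\rho(n,s))$.
\end{proposition}
\begin{IEEEproof}
Convex combinations of two-group placements are popularity-first. Conversely, a popularity-first $\y$ is the combination with weight $y^n_s-y^{n+1}_s$ on $(n,s)$ for $n\ge1$, where $y^{N+1}_s=0$, and weight $y^1_0$ on the empty placement. On this set $r$ is linear, because for $s\ge1$ each maximum in (\ref{eq:r}) is attained at the smallest file index. This proves the first claim.

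Ordering $\D$ by increasing index gives a lower bound on $\E G_{\y}(\D)$ that is linear in $\y$ and equals $\rho(n,s)$ at the placement $(n,s)$. By Lemma~\ref{lem:conv}, $\Rp$ is at least the second envelope.

To achieve $\rho(n,s)$, send each requested uncached file once. If $\D\cap[n]\neq\emptyset$, treat the caches that requested uncached files as requesting some file of $\D\cap[n]$, and apply the delivery of \cite{YMA}. To achieve a convex combination, split all files in the proportions of its weights and serve each part separately.
\end{IEEEproof}

The first claim is the valid part of the results in \cite{SLB,DD1}. The converse in the second claim is \cite[Lemma~2]{DD2}, and serving the parts separately is what attains it. The main theorem of \cite{SLB} asserts in addition that $\Rs=\Rb$.

\begin{example}\label{ex}
Let $K=2$, $p=(0.8,0.1,0.1)$ and $M=2$. The two-group placements give
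\[
\begin{array}{c|ccccccc}
(n,s)&\text{empty}&(1,1)&(2,1)&(3,1)&(1,2)&(2,2)&(3,2)\\\hline
m&0&0.5&1&1.5&1&2&3\\
r&2&0.88&0.695&0.5&0.4&0.2&0\\
\rho&1.34&0.86&0.685&0.5&0.38&0.19&0
\end{array}
\]
Every column satisfies $r\ge0.2(3-m)$ and $\rho\ge0.19(3-m)$, so $\Rb(2)=0.2$ and $\Rp(2)=0.19$. Now put file $1$ at level $2$ and files $2,3$ at level $1$. This uses storage $2$. SCC sends half a file, unless both caches request file $1$, in which case it sends nothing. The expected rate is $\frac12(1-0.64)=0.18$.
\end{example}

\subsection{Duality Framework}
For a storage price $\gamma\ge0$, the Joint Rate and Storage Minimization (JRSM) problem of \cite{SLB} is to minimize $r(\y)+\gamma m(\y)$ over $\mathcal Y$. For $A\subset[N]$, put
\[
C_s(A)=\phi_s(p(A))+\gamma s|A|/K .
\]
Writing each term of $r$ and $m$ as an integral over a threshold gives
\begin{equation}\label{eq:layer}
r(\y)=\sum_{s=0}^K\int_0^1\phi_s(p(A_{s,v}))\,dv,\qquad
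m(\y)=\sum_{s=0}^K\int_0^1\frac{s|A_{s,v}|}{K}\,dv,
\end{equation}
where $A_{s,v}=\{n:y^n_s>v\}$.

\begin{lemma}\label{lem:dual}
Suppose $u\in\mathbb R^N$ satisfies $u(A)\le C_s(A)$ for all $s$ and $A$. Then $r(\y)+\gamma m(\y)\ge u([N])$ on $\mathcal Y$. Equality holds if and only if $u(A_{s,v})=C_s(A_{s,v})$ for all $s$ and all $v\in[0,1)$.
\end{lemma}
\begin{IEEEproof}
We have $\sum_s\int_0^1u(A_{s,v})\,dv=\sum_nu_n\sum_sy^n_s=u([N])$. Compare this with (\ref{eq:layer}). Each set $A_{s,v}$ persists over an interval of $v$ of positive length, which gives the condition for equality.
\end{IEEEproof}

For $w_1\ge\cdots\ge w_N\ge0$, define
\[
T_w(\gamma)=\min_{0\le n\le N,\ t\in[K]}\Big\{\ell_t+\frac{\gamma tn}{K}+\sum_{j>n}w_j\Big\}.
\]
By linear programming duality, the envelope of points $(m_i,R_i)$ equals $\max_{\gamma\ge0}\{\min_i(R_i+\gamma m_i)-\gamma M\}$. The first terms of $r(n,s)$ and $\rho(n,s)$ are at most $\ell_s$. Hence Proposition~\ref{pr:pf} gives
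\begin{equation}\label{eq:env}
\Rb(M)\le\sup_{\gamma\ge0}\{T_{Kp}(\gamma)-\gamma M\},\qquad
\Rp(M)\le\sup_{\gamma\ge0}\{T_{q}(\gamma)-\gamma M\}.
\end{equation}

\section{Lower Bounds for JRSM}\label{sec:jrsm}
By (\ref{eq:env}), it suffices to compare $T_w(\gamma)$ with the cost of an arbitrary placement. We first divide $T_w(\gamma)$ among the files and then show that every placement pays for these shares.

\subsection{A Price for Each File}
The next lemma is an instance of Edmonds' min--max formula for polymatroids \cite{Edmonds}. Submodularity is reviewed in Appendix~\ref{app:sub}.

\begin{lemma}\label{lem:price}
There is a vector $u$ with $0\le u\le w$ and $u([N])\ge T_w(\gamma)$ such that
\begin{equation}\label{eq:price}
u(A)\le\ell_t+\gamma t|A|/K\qquad\text{for all }A\subset[N],\ t\in[K].
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $f(k)=\min_{t\in[K]}(\ell_t+\gamma tk/K)$ is concave and nonnegative, with $f(0)=0$. Thus $A\mapsto f(|A|)$ is submodular. Maximize $u([N])$ subject to $0\le u\le w$ and $u(A)\le f(|A|)$ for all $A$. If $A$ and $B$ are tight, then
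\[
u(A\cup B)\ge f(|A|)+f(|B|)-f(|A\cap B|)\ge f(|A\cup B|).
\]
So the union $B^*$ of all tight sets is tight. By maximality, $u_n=w_n$ for $n\notin B^*$. Since $w$ is sorted, $u([N])=f(|B^*|)+w([N]\setminus B^*)\ge T_w(\gamma)$.
\end{IEEEproof}

\subsection{Connection to Submodular Functions and Poisson Requests}
The function $G_{\y}$ is the value of an assignment of files to positions, so it is submodular \cite{Shapley}. This allows us to remove the dependence among the events $n\in\D$.

\begin{lemma}\label{lem:poisson}
Let $0\le u\le q$. Let the multiset $Y$ contain $Y_n$ copies of file $n$, where the $Y_n$ are independent Poisson variables with means $u_n$. Then $\E G_{\y}(\D)\ge\E G_{\y}(Y)$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:sub}.
\end{IEEEproof}

Let $Z_\sigma$ be a Poisson variable with mean $\sigma$, and define
\[
a_s(\sigma)=\E\,c_s(1+Z_\sigma),\qquad \nu(\tau)=\max_{t\in[K]}\frac{\tau-\ell_t}{t}.
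\]
Here $a_s(\sigma)$ is the contribution to the converse of a level-$s$ file that is preceded by $Z_\sigma$ requests. Condition (\ref{eq:price}) says that $\nu(u(A))\le\gamma|A|/K$. The following inequality links the two functions. It involves neither the distribution nor the placement.

\begin{lemma}\label{lem:scalar}
For every $U\in(0,K]$ there are a partition of $(0,U]$ into finitely many intervals and a bounded, piecewise continuous function $\lambda$ such that
\begin{align}
\int_0^\tau\lambda&\le\nu(\tau)\qquad\text{for }0\le\tau\le U,\label{eq:lam}\\
\int_0^U\min_{0\le s\le K}\big\{\kappa\,\bar a_s(\tau)+s\lambda(\tau)\big\}\,d\tau&\ge U,\label{eq:scalar}
\end{align}
where $\bar a_s(\tau)$ is the average of $a_s$ over the interval that contains $\tau$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:scalar}.
\end{IEEEproof}

\begin{theorem}\label{th:jrsm}
For every $\gamma\ge0$ and every $\y\in\mathcal Y$,
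\begin{align}
\kappa_K\,r(\y)+\gamma m(\y)&\ge T_{Kp}(\gamma),\label{eq:j1}\\
\kappa\,\E G_{\y}(\D)+\gamma m(\y)&\ge T_q(\gamma).\label{eq:j2}
\end{align}
\end{theorem}
\begin{IEEEproof}
For (\ref{eq:j1}), apply Lemma~\ref{lem:price} with $w=Kp$. Then $u(A)\le Kp(A)$, and $t=K$ gives $u(A)\le\gamma|A|$. Averaging these with weights $1-s/K$ and $s/K$ gives $u(A)\le(K-s)p(A)+\gamma s|A|/K$. Together with (\ref{eq:price}), this yields
\[
u(A)\le\ell_s\min\{1,(s+1)p(A)\}+\gamma s|A|/K,\qquad 0\le s\le K .
\]
The function $1-(1-P)^k$ is concave and increasing on $[0,1]$, so it is at least $\min\{1,kP\}/\kappa_k$. This inequality is familiar from \cite{GW}. Since $\kappa_{s+1}\le\kappa_K$ for $s<K$ and $\ell_K=0$, we obtain $u(A)\le\kappa_K\phi_s(p(A))+\gamma s|A|/K$. Take $A=A_{s,v}$, integrate over $v$ and sum over $s$. By (\ref{eq:layer}), this gives (\ref{eq:j1}).

For (\ref{eq:j2}), apply Lemma~\ref{lem:price} with $w=q$. Then $U=u([N])\le\E|\D|\le K$. We may assume $U>0$, and we take the partition and $\lambda$ from Lemma~\ref{lem:scalar}. For this proof only, relabel the files so that the mean levels $t_n=\sum_ssy^n_s$ are nonincreasing. Put $t_{N+1}=0$, $U_n=u([n])$ and $I_n=(U_{n-1},U_n]$. By (\ref{eq:price}) and (\ref{eq:lam}), $\gamma n/K\ge\int_0^{U_n}\lambda$. Summation by parts gives
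\begin{equation}\label{eq:mem}
\gamma m(\y)=\sum_n(t_n-t_{n+1})\frac{\gamma n}{K}
\ge\sum_nt_n\int_{I_n}\lambda
=\sum_{n,s}y^n_s\int_{I_n}s\lambda(\tau)\,d\tau .
\end{equation}

Next, take a Poisson process of unit rate on $(0,U]$ and regard each point of $I_n$ as a copy of file $n$. This realizes the multiset $Y$. Give each point an independent stamp, uniform on the interval of the partition that contains the point, and order the points by their stamps. The stamps also form a Poisson process of unit rate. By the Mecke formula \cite[Theorem~4.1]{LP}, a point with stamp $\sigma$ has $Z_\sigma$ predecessors. Using this order in $G_{\y}$, and then Lemma~\ref{lem:poisson}, we get
\begin{equation}\label{eq:rate}
\E G_{\y}(\D)\ge\sum_{n,s}y^n_s\int_{I_n}\bar a_s(\tau)\,d\tau .
\end{equation}
Add (\ref{eq:mem}) to $\kappa$ times (\ref{eq:rate}). Since $\sum_sy^n_s=1$, the sum is at least the left side of (\ref{eq:scalar}), and hence at least $U\ge T_q(\gamma)$.
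\end{IEEEproof}

\section{Optimal Solution to RMSC}\label{sec:rmsc}
\subsection{Optimal Rate in Terms of Two-Group Placements}
We now return from the storage price to the storage constraint.

\begin{theorem}\label{th:main}
For all $K\ge2$, $N$, $p$ and $M\in[0,N]$,
\begin{align}
\Ru(M)&\le\Rp(M)\le\frac{e}{e-1}\,\Ru(M),\label{eq:m1}\\
\Rs(M)&\le\Rb(M)\le\kappa_K\,\Rs(M).\label{eq:m2}
\end{align}
For each fixed $K$, there is a sequence of instances along which $\Rp(M)/\Rs(M)\to\kappa_K$. Consequently, the constant in (\ref{eq:m2}) is the best possible for each $K$, and the constant in (\ref{eq:m1}) is the best possible that is independent of $K$.
\end{theorem}
\begin{IEEEproof}
Consider any uncoded placement with $m(\y)\le M$ and any delivery code. By Lemma~\ref{lem:conv} and (\ref{eq:j2}), $\kappa\,\E R(\dd)\ge T_q(\gamma)-\gamma M$ for every $\gamma\ge0$. With (\ref{eq:env}), this proves (\ref{eq:m1}). In the same way, (\ref{eq:j1}) proves (\ref{eq:m2}).

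For sharpness, let $N\ge2$ and
\[
p_1=1-\frac1K,\qquad p_2=\cdots=p_N=\frac1{K(N-1)},\qquad M=N-\frac{N-1}{K}.
\]
Put file $1$ at level $K$ and the other files at level $K-1$. This uses storage $M$, so
\[
\Rs(M)\le\phi_{K-1}(1/K)=\frac1{K\kappa_K}.
\]
Let $\mu=\min\{q_N,1/N\}$. Since $\Pr(\D\cap[n]\ne\emptyset)\ge p([n])\ge n/N$, every two-group placement satisfies
\[
\rho(n,s)\ge\Big(1-\frac sK\Big)\frac nN+(N-n)q_N\ge\mu\Big(N-\frac{ns}{K}\Big).
\]
By Proposition~\ref{pr:pf}, $\Rp(M)\ge\mu(N-1)/K$, which tends to $1/K$ as $N\to\infty$. Thus $\liminf\Rp/\Rs\ge\kappa_K$, while (\ref{eq:m2}) gives $\Rp/\Rs\le\kappa_K$. Finally, both $\Rb/\Rs$ and $\Rp/\Ru$ are at least $\Rp/\Rs$.
\end{IEEEproof}

\paragraph*{Cost of the Popularity-First Restriction}
In these instances no delivery code can repair a popularity-first placement, since $\Rp$ already optimizes over all codes. A different placement with plain SCC delivery lowers the rate by a fraction that approaches $(1-1/K)^K$. This is $25\%$ for two caches and tends to $1/e\approx36.8\%$.

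\subsection{Structure of the Optimal Placement}
Placements like the one in Example~\ref{ex} are exactly optimal when the caches are large enough.

\begin{proposition}\label{pr:large}
Let $\zeta=\min_{k\in[N]}\big(1-p([N-k])^K\big)/k$, and let $k^*$ attain the minimum. Then
\[
\Ru(M)=\Rs(M)=\zeta\,(N-M)\qquad\text{for }N-k^*/K\le M\le N .
\]
\end{proposition}
\begin{IEEEproof}
Every set $A$ of files satisfies $\Pr(\D\cap A\neq\emptyset)\ge\zeta|A|$. Apply this to $A=\{n:h_n(1)>v\}$ and integrate over $v$ to get
\[
\E G_{\y}(\D)\ge\E\max_{n\in\D}h_n(1)\ge\zeta\sum_nh_n(1)=\zeta\,(N-m(\y)).
\]
For achievability, put the $k^*$ least popular files at level $K-1$ and the others at level $K$. This has storage $N-k^*/K$ and SCC rate $\zeta k^*/K$. Share memory between this placement and the full library.
\end{IEEEproof}

In Example~\ref{ex} we have $k^*=2$, so $\Ru(2)=0.18$. One might hope to restore the theorem of \cite{SLB} by allowing an extra, fully cached group. The next result rules out any repair with a bounded number of groups.

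\begin{theorem}\label{th:groups}
For every $L\ge2$ there are $K$, $N$, $p$, $M$ and a partition of the library into $L$ nonempty classes with the following property. In every minimizer of (\ref{eq:rmsc}), files of different classes use disjoint sets of levels.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:groups}.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
Memory sharing between two-group placements is exactly optimal among popularity-first placements, but not among all uncoded placements. Its worst-case loss is $\kappa_K$ under SCC delivery. With redundant messages removed, its worst-case loss against arbitrary delivery, taken over all $K$, is $e/(e-1)$. For a fixed $K$, we have only shown that the latter loss lies between $\kappa_K$ and $e/(e-1)$. Its exact value, and a general formula for $\Ru$, are not determined here.

\appendices
\section{Review of Submodular Functions and Proof of Lemma~\ref{lem:poisson}}\label{app:sub}
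A set function $g$ is \emph{submodular} if $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ for all $A,B$. Equivalently, the gain from adding an element does not increase as the set grows. Concave functions of cardinality are submodular.

We recall why $G=G_{\y}$ has this property \cite{Shapley}. Regard the copies of files as distinct items. Since each $h_n$ is nonincreasing, $G(S)$ is the largest weight of an assignment of the items of $S$ to distinct positive integers. Take optimal assignments $\Pi$ for $S\cup\{a,b\}$ and $\Pi'$ for $S$. The component of $a$ in $\Pi\cup\Pi'$ is an alternating path. Every later item on it is entered through an edge of $\Pi'$, so the path avoids $b$. Exchanging edges along the path produces assignments for $S\cup\{a\}$ and $S\cup\{b\}$ with the same total weight. Hence
\[
G(S\cup\{a,b\})+G(S)\le G(S\cup\{a\})+G(S\cup\{b\}).
\]
Also, $G$ is nondecreasing because the weights are nonnegative.

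The proof below uses the coordinatewise replacement argument for negatively associated variables \cite{Shao}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:poisson}]
Identify multisets with their count vectors. Let $X_n$ be the indicator of $n\in\D$, and take $Y$ independent of $\dd$. Fix $n$, let $e_n$ be the $n$th unit vector, and put
\[
V=(X_1,\ldots,X_{n-1},0,Y_{n+1},\ldots,Y_N),\qquad \Delta=G(V+e_n)-G(V).
\]
Then $\Delta$ is nonnegative and nonincreasing in $V$.

Suppose that exactly $l$ caches request file $n$. The other $K-l$ requests are then independent draws from $p$ conditioned to avoid $n$. Deleting one of them can only decrease $V$, so the conditional mean of $\Delta$ is nondecreasing in $l$. So is $X_n$. Two nondecreasing functions of one random variable have nonnegative covariance, and therefore
\[
\E[X_n\Delta]\ge q_n\E\Delta\ge u_n\E\Delta=\E[Y_n\Delta].
\]
Now $G(V+X_ne_n)=G(V)+X_n\Delta$, whereas $G(V+Y_ne_n)\le G(V)+Y_n\Delta$ by submodularity. Replacing $X_n$ by $Y_n$ thus does not increase the mean of $G$. Apply this for $n=N,N-1,\ldots,1$.
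\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
Put $\epsilon=1/K$ and
\[
\tau_t=1+2\ell_t=\frac{2(K+1)}{t+1}-1,\qquad t\in[K],
\]
so that $1=\tau_K<\cdots<\tau_1=K$. The lines $t$ and $t+1$ in the definition of $\nu$ meet at $\tau_{t+1}$. Hence $\nu(\tau)=\tau/K$ on $[0,1]$, the slope of $\nu$ on $[\tau_{t+1},\tau_t]$ is $1/t$, and $\nu(\tau_t)=(K+1)/(t(t+1))$.

Let $t_0=\lfloor K/2\rfloor+1$ and $H=\min\{U,\tau_{t_0}\}$. Since $t_0\ge(K+1)/2$,
\begin{equation}\label{eq:H}
H\le H^*:=\frac{3+\epsilon}{1+3\epsilon}.
\end{equation}
The partition consists of the first interval $(0,H]$ and the nonempty intervals
\[
J_t=(\tau_{t+1},\min\{U,\tau_t\}],\qquad 1\le t\le K/2 .
\]
On $J_t$ we take $\lambda=1/t=\nu'$. It then suffices to check (\ref{eq:lam}) for $\tau\le H$. We show that each interval contributes at least its length to (\ref{eq:scalar}).

\subsection{The Intervals $J_t$}
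We prove that $\kappa\bar a_s\ge1-s/t$ on $J_t$. This is clear for $s=0$ and for $s\ge t$, so let $1\le s<t$.

The difference $c_s(i)-c_s(i+1)$ equals $\binom{K-i-1}{s-1}/\binom Ks$ for $i<K$ and is zero afterwards. Thus $c_s$ is nonincreasing and convex. Since $\frac{d}{d\sigma}\E g(Z_\sigma)=\E[g(Z_\sigma+1)-g(Z_\sigma)]$ for bounded $g$, the same holds for $a_s$. By Jensen's inequality and monotonicity, $\bar a_s\ge a_s(\bar\tau)$ on $J_t$, where
\[
\bar\tau=\frac{\tau_t+\tau_{t+1}}2=(K+1)b-1,\qquad b=\frac1{t+1}+\frac1{t+2}.
\]

\paragraph*{Case I ($t=2$)}
Here $s=1$, $K\ge4$ and $a_1(\sigma)=\E(K-1-Z_\sigma)^+/K$. We need $a_1(\bar\tau)\ge1/(2\kappa)=0.3160\ldots$. For $K\ge6$,
\[
a_1(\bar\tau)\ge\frac{K-1-\bar\tau}{K}=\frac{5K-7}{12K}\ge\frac{23}{72}>0.319 .
\]
For $K=4$ we have $\bar\tau=23/12$ and $a_1(\bar\tau)=\frac14e^{-\bar\tau}(3+2\bar\tau+\bar\tau^2/2)>0.318$. For $K=5$ we have $\bar\tau=5/2$ and $a_1(\bar\tau)=\frac15e^{-\bar\tau}(4+3\bar\tau+\bar\tau^2+\bar\tau^3/6)>0.334$.

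\paragraph*{Case II ($t\ge3$)}
Let
\[
\omega=1-\frac{\bar\tau}{K-1}=\frac{1-b-b\epsilon}{1-\epsilon}\in(0,1).
\]
Write $Z_{\bar\tau}$ as a sum of $K-1$ independent Poisson variables of mean $1-\omega$. A convex sequence $g$ satisfies $g(k)\ge g(0)+k(g(1)-g(0))$. Hence replacing the summands, one at a time, by Bernoulli variables of the same mean does not increase $\E c_s(1+Z_{\bar\tau})$. For the resulting binomial variable $B$, we have $\E\binom{K-1-B}{s}=\binom{K-1}{s}\omega^s$. Therefore
\[
a_s(\bar\tau)\ge(1-s\epsilon)\,\omega^s=\frac{1-s\epsilon}{(1-\epsilon)^s}\,(1-b-b\epsilon)^s .
\]
Both factors on the right are positive and nonincreasing in $\epsilon\in(0,1/(2t)]$. Setting $\epsilon=1/(2t)$ and $z=s/t$ gives
\[
a_s(\bar\tau)\ge\Big(1-\frac z2\Big)\omega_t^{\,tz},\qquad
\omega_t=1-\frac{3t^2+5t+1}{(2t-1)(t+1)(t+2)}.
\]

We claim that $-t\ln\omega_t<1.69$. For $t=3$, $\omega_3=0.57$ and $-3\ln0.57=1.686\ldots$. For $t\ge4$ we have $\omega_t\ge(2t-2)/(2t+1)$, since this is equivalent to $2t^2-4t-7\ge0$. The inequality $\ln(x/y)\le(x-y)/\sqrt{xy}$ for $x\ge y>0$ then gives
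\[
-t\ln\omega_t\le\frac{3}{\sqrt{4-2/t-2/t^2}}\le\frac{12}{\sqrt{54}}<1.64 .
\]

It remains to show that
\[
g(z):=\ln(1-z)-\ln(1-z/2)+1.69z\le\ln\kappa=0.4586\ldots
\]
on $[0,1)$. The function $g$ is concave, with $g(7/12)<0.4553$ and $|g'(7/12)|<0.0042$. Its tangent at $7/12$ gives $g<0.4578$.

\subsection{The First Interval}
On $(0,H]$ the average $\bar a_s$ is a constant. Since $\int_0^H\Pr(Z_\sigma=i-1)\,d\sigma=\Pr(Z_H\ge i)$,
\begin{equation}\label{eq:abar}
H\bar a_s=\sum_{i\ge1}\Pr(Z_H\ge i)\,c_s(i)=\E\sum_{i=1}^{Z_H}c_s(i).
\end{equation}
Write $K\lambda=1+\eta$, with $\eta=0$ for $\tau\le1$, and put $\chi_s=K-s-K\kappa\bar a_s$. We must choose $\eta$ so that
\begin{equation}\label{eq:goal}
\int_0^\tau\eta\le K\nu(\tau)-\tau\quad(\tau\le H),\qquad
\int_0^H\min_{0\le s\le K}\{s\eta(\tau)-\chi_s\}\,d\tau\ge0 .
\end{equation}
The function $\theta(\beta)=\kappa(1-e^{-\beta})/\beta=\kappa\int_0^1e^{-\beta x}dx$ is decreasing and convex, and $\theta(1)=1$. Its tangent at $1$ gives
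\begin{equation}\label{eq:tan}
1-\theta(\beta)\le\xi(\beta-1),\qquad \xi=\frac{e-2}{e-1}=0.41802\ldots
\end{equation}
Let $\delta=H-1$.

\paragraph*{Case I ($\delta\le0$)}
The term $i=1$ of (\ref{eq:abar}) gives $K\kappa\bar a_s\ge\theta(H)(K-s)\ge K-s$. Thus $\chi_s\le0$ and (\ref{eq:goal}) holds. This case covers $K=2$.

\paragraph*{Case II ($0<\delta\le2/K$)}
Here $K\ge3$ and $H\le\tau_{K-1}\le5/3$. Take $\eta=1/(K-1)$ on $(1,H]$. Then $\lambda=\nu'$, so the first condition in (\ref{eq:goal}) holds.

The ratio $\kappa\Pr(Z_H\ge2)/H$ equals $\xi$ at $H=1$. Its derivative has the sign of $1+H+H^2-e^H$, which is concave on $[1,5/3]$ and positive at both ends. So the ratio is at least $\xi$. Let $j=K-s$ and $\alpha=1-\theta(H)$. By (\ref{eq:tan}), $0\le\alpha\le\xi\delta\le2\xi/K$. The first two terms of (\ref{eq:abar}) give
\[
\chi_s\le j\alpha-\frac{\xi j(j-1)}{K-1}.
\]
The right side is zero at $j=0$ and nonincreasing over the integers $j\ge1$. Hence $\chi_s\le\alpha\le\xi\delta$, and $(0,1]$ contributes at least $-\xi\delta$ to (\ref{eq:goal}).

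It now suffices to show that $s/(K-1)-\chi_s\ge\xi$ for all $s$. This follows if
\[
Q(j):=\xi j^2-\big(1+\xi+(K-1)\alpha\big)j+K-(K-1)\xi\ge0,\qquad j=0,\ldots,K .
\]
\begin{itemize}
\item For $K=3$, we have $\alpha\le1-\theta(5/3)<1/4$. So $Q(j)\ge(j-2)(\xi(j+1)-3/2)$, which is nonnegative for $j=0,1,2,3$.
\item For $K=4$, we have $(K-1)\alpha\le3\xi/2$. The discriminant is negative because $(1+5\xi/2)^2<4.2<4\xi(4-3\xi)$.
\item For $K\ge5$, we have $(K-1)\alpha\le2\xi$. The discriminant is negative because $(1+3\xi)^2<5.1<4\xi(5-4\xi)$.
\end{itemize}

\paragraph*{Case III ($\delta>2/K$)}
Now $\tau_{t_0}>\tau_{K-1}$, so $t_0\le K-2$. This forces $K\ge5$, that is, $\epsilon\le1/5$. Take
\[
\eta(\tau)=\frac{\tau-1+\epsilon}{2(1-\epsilon)}\qquad\text{for }\tau>1 .
\]
On $[1,K]$, the function $\int_0^\tau\eta$ is convex and $K\nu(\tau)-\tau$ is piecewise linear. So the first condition in (\ref{eq:goal}) need only be checked at the points $\tau_t$. Both sides vanish at $\tau_K=1$. For $t<K$, put $j=K-t$ and $x=\tau_t-1=2j/(t+1)$. Then
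\[
\int_0^{\tau_t}\eta=\frac{x(Kj+t+1)}{2(K-1)(t+1)}
\le\frac{xK(j+1)}{2(K-1)(t+1)}
\le\frac{x(j+1)}{2t}=K\nu(\tau_t)-\tau_t .
\]

We turn to the second condition. For $s<K$ we have $c_{s+1}(k)\le(1-(s+1)\epsilon)^k$. Also, (\ref{eq:sum}) holds with ``$\ge$'' for $k>K$. Hence (\ref{eq:abar}) gives $H\bar a_s\ge\ell_s(1-e^{-(s+1)H\epsilon})$, or equivalently $K\kappa\bar a_s\ge(K-s)\,\theta((s+1)H\epsilon)$. By (\ref{eq:tan}),
\[
\chi_s\le\xi(K-s)\big((s+1)H\epsilon-1\big),
\]
which also holds for $s=K$. Minimizing the resulting quadratic over all real $s$ yields
\[
\min_s\{s\eta-\chi_s\}\ge
\frac{2\xi(H+1-H\epsilon)\eta-\eta^2-\xi^2(\delta+H\epsilon)^2}{4\xi H\epsilon}.
\]
It therefore suffices to prove
\begin{equation}\label{eq:quad}
2\xi(H+1-H\epsilon)\int_0^H\eta-\int_0^H\eta^2\ \ge\ \xi^2H(\delta+H\epsilon)^2 .
\end{equation}

Let $W=\delta(\delta+2\epsilon)$. Since $\delta>2\epsilon$, we have $W\ge4\delta\epsilon\ge8\epsilon^2$. Direct integration gives
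\[
\int_0^H\eta=\frac{W}{4(1-\epsilon)},\qquad
\int_0^H\eta^2=\frac{W(\delta+\epsilon)+\delta\epsilon^2}{12(1-\epsilon)^2}
\le\frac{W(\delta+5\epsilon/4)}{12(1-\epsilon)^2}.
\]
For the right side of (\ref{eq:quad}), note that $(1-\epsilon)(\delta+H\epsilon)=(1-\epsilon^2)\big(\delta+\frac{\epsilon}{1+\epsilon}\big)$ and
\[
\Big(\delta+\frac{\epsilon}{1+\epsilon}\Big)^2
=W+\frac{\epsilon^2\big(1-2\delta(1+\epsilon)\big)}{(1+\epsilon)^2}
\le W\Big(1+\frac{(1-2\delta)^+}{8}\Big).
\]
Moreover, $H(1-2\delta)^+\le(2-H)^+$. Multiplying (\ref{eq:quad}) by $12(1-\epsilon)^2/W$, we see that it follows from $\Lambda(H)\ge0$, where
\[
\Lambda(H)=6\xi(1-\epsilon)(H+1-H\epsilon)-(H-1)-\frac{5\epsilon}{4}
-12\xi^2(1-\epsilon^2)^2\Big(H+\frac{(2-H)^+}{8}\Big).
\]
The slope of $\Lambda$ in $H$ is at most $6\xi-1-12\xi^2(24/25)^2(7/8)<1.51-1.69<0$. By (\ref{eq:H}), it suffices to evaluate $\Lambda$ at $H^*$, and $H^*\ge2$ because $\epsilon\le1/5$. Using $6\xi>2.5$ and $12\xi^2<2.1$,
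\begin{align*}
(1+3\epsilon)\Lambda(H^*)
&\ge2.5(1-\epsilon)(4+\epsilon-\epsilon^2)-2(1-\epsilon)-1.25\epsilon(1+3\epsilon)\\
&\qquad-2.1(1-\epsilon^2)^2(3+\epsilon)\\
&=1.7-8.85\epsilon+3.85\epsilon^2+\epsilon^3(6.7-6.3\epsilon-2.1\epsilon^2).
\end{align*}
On $[0,1/5]$ the last term is nonnegative, and the quadratic before it decreases to $0.084$. Hence $\Lambda(H^*)>0$. This proves (\ref{eq:goal}) and the lemma.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:groups}}\label{app:groups}
We construct classes with equal total probability and very different sizes, so that merging any of them increases the JRSM cost. For $0<P\le1$ and $x>0$, let
\[
\Psi(P,x)=\min_{s=0,1,2,\ldots}\Big\{\frac{1-(1-P)^{s+1}}{s+1}+sx\Big\}.
\]
The minimum is attained. Thus $\Psi$ is strictly increasing in $P$ and nondecreasing in $x$. It tends to $0$ as $x\to0$.

We choose positive rationals $x_1,\ldots,x_L$ such that
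\begin{equation}\label{eq:super}
\Psi\big(|I|/L,\,x(I)\big)>\sum_{i\in I}\Psi(1/L,x_i)\qquad\text{for all }I\subset[L]\text{ with }|I|\ge2 .
\end{equation}
Take $x_1=1$, and suppose that $x_1,\ldots,x_{l-1}$ have been chosen. For every nonempty $I\subset[l-1]$, strict monotonicity in $P$ gives
\[
\Psi\big((|I|+1)/L,\,x(I)\big)-\sum_{i\in I}\Psi(1/L,x_i)>0 .
\]
Choose $x_l$ so small that $\Psi(1/L,x_l)$ is less than all these differences. By monotonicity in $x$, (\ref{eq:super}) then holds for each $I\cup\{l\}$.

Let $Q$ be a common denominator of the $x_i$. Class $B_i$ consists of $Qx_i$ equally popular files of total probability $1/L$. Put $B_I=\bigcup_{i\in I}B_i$ and $\gamma=K^2/Q$. Then
\[
\frac{C_s(B_I)}{K}=\Big(1-\frac sK\Big)\frac{1-(1-|I|/L)^{s+1}}{s+1}+s\,x(I).
\]
The factor $1-s/K$ changes this value by less than $1/K$. So for nonempty $I$, $\min_{s\le K}C_s(B_I)/K\to\Psi(|I|/L,x(I))$ as $K\to\infty$. Let $\psi_i=\min_sC_s(B_i)$, and let $\Sigma_i$ be the set of minimizing levels. By (\ref{eq:super}), we can fix $K$ so large that
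\begin{equation}\label{eq:strict}
C_s(B_I)>\psi(I)\qquad\text{for all }s\text{ and all }I\text{ with }|I|\ge2 .
\end{equation}
The sets $\Sigma_i$ are pairwise disjoint. Indeed, if $s\in\Sigma_i\cap\Sigma_j$ with $i\neq j$, concavity of $\phi_s$ would give $C_s(B_i\cup B_j)\le\psi_i+\psi_j$.

Set $u_n=\psi_i/|B_i|$ for $n\in B_i$. For any set $A$, the slack $C_s(A)-u(A)$ is a concave function of the fractions $|A\cap B_i|/|B_i|$. Let the random set $I$ contain each $i$ independently, with this fraction as its probability. By Jensen's inequality,
\[
C_s(A)-u(A)\ge\E\big[C_s(B_I)-\psi(I)\big]\ge0 .
\]
So $u$ satisfies the hypothesis of Lemma~\ref{lem:dual}. Suppose the slack is zero and $A\ne\emptyset$. The set of classes that $A$ meets is a value of $I$ with positive probability. By (\ref{eq:strict}), $A$ therefore meets only one class $B_i$, and $s\in\Sigma_i$.

Let $\y^\circ$ put each class $B_i$ at one level of $\Sigma_i$. Its JRSM cost is $\sum_i\psi_i=u([N])$. Take $M=m(\y^\circ)$. Any minimizer $\y$ of (\ref{eq:rmsc}) has $r(\y)\le r(\y^\circ)$ and $m(\y)\le M$, so it attains equality in Lemma~\ref{lem:dual}. Taking $v=0$ there, we find that $y^n_s>0$ and $n\in B_i$ imply $s\in\Sigma_i$. The sets $\Sigma_i$ are disjoint, which proves the theorem.\hfill$\blacksquare$

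\end{document}
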